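\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\newcommand{\gap}{\vspace{0.1in}}
\newcommand{\thalf}{{\textstyle\frac12}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dom}{\mathrm{dom}(Q,D)}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\epf}{\hfill$\Box$\par\gap}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{On Well-Conditioned Difference-Convex Decompositions\\
of Quadratic Programming Value Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent With two-stage stochastic programming as its motivation, this paper studies the optimal value of a quadratic program as a joint function of the linear cost and the right-hand side. Nouiehed, Pang and Razaviyayn proved that this function is difference-of-convex (dc) if its domain is convex and it is quadratic on each of finitely many polyhedra. Their decomposition runs through all the pieces, of which there may be exponentially many. We first remove both hypotheses. We then show that a convex program has a decomposition whose size does not suffer from the number of pieces. If there are $n$ parameters and the pieces have Hessians of norm at most $\kappa$, both convex components can be taken $O(n^{3/2}\kappa\rho)$-Lipschitz on the ball of radius $\rho$, simultaneously for all $\rho$. For integer data, and with a larger polynomial factor, the components can also be evaluated in polynomial time. For nonconvex programs an exponential factor can be unavoidable, even when the constraint matrix is totally unimodular.
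\end{abstract}

\section{Introduction}

Differences of convex functions were a subject of real analysis \cite{Hartman} decades before the dc algorithm \cite{PhamLeThi} made them a tool of optimization. Their calculus, including a mixing property for functions defined piecewise, is developed in \cite{VZ}. For piecewise affine functions several explicit decompositions are known \cite{KS,Zalgaller}; they add up convex terms indexed by the pieces or by the walls between them. The recent paper \cite{BGH} reviews these constructions and looks for decompositions with few pieces.

\gap

The present paper starts from the main theorem of Nouiehed, Pang and Razaviyayn \cite[Theorem~12]{NPR}. It states that the value function of a copositive quadratic program (QP) is dc on its domain of finiteness, provided that this domain is convex and the function is quadratic on each member of a certain finite family of polyhedra. Both conditions hold for convex QPs. Without them, the mixing property gives the conclusion on open convex subsets of the domain \cite[Corollary~10]{NPR}. Two questions are left open there. One is whether the quadratic condition can be dropped. The other is whether a positive semidefinite program admits a representation much simpler than one that lists all the pieces, as a positive definite program does.

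\gap

The later work known to us goes around the second question. The representations in \cite{CCHP} are again built from the individual pieces. Liu, Cui, Pang and Sen \cite{LCPS} use an explicit decomposition for strictly convex recourse and a few special cases, and otherwise rely on an implicit convex-concave property. Li and Cui \cite{LiCui} decompose a partial Moreau envelope of the value function. This envelope is an approximation, and the curvature of its components grows like the reciprocal of the approximation error.

\gap

We answer the first question affirmatively, with no assumption on the domain. Our main contribution concerns the second. For every convex QP, and so for every linear program, we construct an exact decomposition whose components exceed the natural scale of the value function by only a polynomial factor. For integer data it can be evaluated in polynomial time. We also show that such a bound fails for nonconvex QPs.

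\subsection{Significance of the size of a decomposition}

A dc method handles the two convex components separately: it evaluates them, linearizes one of them, and in a stochastic program replaces them by sample averages. The errors of these operations scale with the components rather than with their difference. Adding one term per wall can produce components that are exponentially larger than the function, even for a linear program with a totally unimodular matrix (Proposition~\ref{pr:lower}(b)). It is therefore of interest to know whether this growth belongs to the value function or to the construction. Our results show that for convex programs it belongs to the construction, whereas for nonconvex programs it can belong to the function.

\subsection{Organization of the paper}

Section~\ref{sec:setting} fixes the notation, summarizes the results and collects polyhedral preliminaries. Section~\ref{sec:dc} proves the dc property for arbitrary QPs and gives the exponential lower bound. Section~\ref{sec:convex} contains the main construction, for convex QPs. Section~\ref{sec:poly} turns it into a polynomial-time algorithm.

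\section{The Value Function and Its Pieces}\label{sec:setting}

Let $Q\in\R^{m\times m}$ be symmetric, let $D\in\R^{k\times m}$, and put $n\triangleq m+k$. For $x=(q,b)\in\R^n$ define
\[
\varphi(q,b)\triangleq\inf\{\,\Psi(q,z)\mid z\in\cP_D(b)\,\},\qquad
\Psi(q,z)\triangleq q^Tz+\thalf z^TQz,\qquad
\cP_D(b)\triangleq\{z\mid Dz\ge b\}.
\]
This is the function $\mathrm{qp}_{\rm opt}$ of \cite{NPR}. It is positively homogeneous of degree two on the cone $\dom$ where it is finite. We write $D_\infty\triangleq\cP_D(0)$ and
\[
K_1\triangleq \mathrm{Range}(Q)+D^T\R^k_+,\qquad
K_2\triangleq\mathrm{Range}(D)-\R^k_+=\{b\mid\cP_D(b)\ne\emptyset\}.
\]
Norms are Euclidean or spectral, and $O(\bullet)$ hides absolute constants only. By {\sl integer data} we mean that $Q$ and $D$ have integer entries of absolute value at most an integer $\beta\ge1$. In that case we put $\Gamma\triangleq(n\beta)^n$, which bounds every determinant of order at most $n$ with such entries.

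\gap

Two quantities are compared in this paper. A number $\kappa>0$ is a {\sl curvature bound} if there are finitely many symmetric matrices $A_i$ with $\|A_i\|\le\kappa$ such that $\varphi(x)\in\{\thalf x^TA_ix\}_i$ for every $x\in\dom$. One always exists, by Lemma~\ref{lm:pieces} below. For instance, if $Q=0$ and $D$ is totally unimodular, then $\kappa=m$ will do, because basis inverses have entries in $\{0,\pm1\}$. The {\sl size} of a function $f$ on $\dom$ is the least $L$ such that
\[
|f(x)-f(x')|\le L\,\max(\|x\|,\|x'\|)\,\|x-x'\|\qquad\forall\,x,x'\in\dom .
\]
Thus each piece $\thalf x^TA_ix$ has size at most $\kappa$. The results are as follows.

\gap

$\bullet$ For every pair $(Q,D)$, the function $\varphi$ agrees on $\dom$ with a difference of two finite convex functions on $\R^n$ (Theorem~\ref{th:dc}).

\gap

$\bullet$ If $Q$ is positive semidefinite, then $\varphi=g-h$ on $\dom$ with $g$ and $h$ convex and of size $O(n^{3/2}\kappa)$ (Theorem~\ref{th:main}).

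\gap

$\bullet$ If in addition the data are integer, there is such a decomposition of size $O(n^6(n+\log\beta)\kappa)$ whose components can be evaluated in polynomial time (Theorem~\ref{th:poly}).

\gap

$\bullet$ There are copositive QPs with convex domain and $\kappa=O(n^2)$ for which every decomposition has size $2^{\Omega(n)}$ (Proposition~\ref{pr:lower}).

\subsection{Second differences and kinks}

Write $\Delta_vf(x)\triangleq f(x+v)+f(x-v)-2f(x)$. A continuous function on a segment is convex if, at each interior point, all sufficiently short second differences are nonnegative. (Subtract a chord and consider the first maximizer.)

For a finite set $\cH$ of hyperplanes through the origin of $\R^k$, the {\sl chambers} are the connected components of the complement of their union. We put
\[
Z_{\cH}(b)\triangleq\sum_{H\in\cH}\mathrm{dist}(b;H).
\]
The following lemma is a form of the classical device of extending walls to hyperplanes; cf.\ \cite{Zalgaller,BGH}.

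\begin{lemma}\label{lm:kink}\rm
Let $f$ be $\ell$-Lipschitz on a convex set $Y\subseteq\R^k$ with nonempty interior, and let $\mu\ge0$. If $f+\frac\mu2\|\bullet\|^2$ is convex on $Y\cap\cC$ for every chamber $\cC$, then $f+\frac\mu2\|\bullet\|^2+\ell Z_{\cH}$ is convex on $Y$.
\end{lemma}

\pf By continuity it suffices to treat segments in the interior of $Y$ that miss all intersections of two distinct hyperplanes. Only a point $b$ lying on exactly one $H\in\cH$ needs attention. Let $v$ be small and let $v'$ be its projection onto $H$. The points $b$ and $b\pm v'$ lie in the closure of one set $Y\cap\cC$, so $\Delta_{v'}f(b)\ge-\mu\|v'\|^2$. Hence $\Delta_vf(b)\ge-\mu\|v\|^2-2\ell\|v-v'\|$, while $\Delta_vZ_{\cH}(b)\ge2\|v-v'\|$. \epf

\subsection{Feasible selections and quadratic pieces}

The next two lemmas record standard facts of parametric programming with the constants we need; compare \cite{WW} and \cite[Proposition~9]{NPR}.

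\begin{lemma}\label{lm:select}\rm
There are a set $\cH$ of at most $m4^{k+1}$ hyperplanes through the origin, a constant $\ell$, and finitely many $\ell$-Lipschitz maps $z^B:\R^k\to\R^m$, each linear on every chamber, such that
\begin{equation}\label{eq:select}
\cP_D(b)=\mathrm{conv}\{z^B(b)\}_B+D_\infty\qquad\forall\,b\in K_2 .
\end{equation}
For integer data one may take $\ell=n\Gamma$, and the hyperplanes have integer normals of norm at most $2n\Gamma^2$.
\end{lemma}

\pf The case $D=0$ is trivial. Fixing at zero the variables outside a maximal independent set of columns changes $\cP_D(b)$ only by the summand $\ker D\subseteq D_\infty$. So assume that $D$ has rank $m$. For a set $B$ of $m$ independent rows and any $b\in\R^k$, minimize $(t,(D_{i\bullet}z)_{i\in B})$ lexicographically subject to
\[
Dz+t\mathbf 1\ge b,\qquad t\ge0.
\]
Each of the $m+1$ successive linear programs is feasible and bounded below. Its value is continuous in $b$, since $b$ and the earlier values enter only its right-hand side. These values determine the minimizer, which is therefore unique, a vertex, and continuous in $b$. Let $z^B(b)$ be its $z$-part.

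We have $z^B(b)\in\{Eb\mid E\in\mathcal E\}$, where $\mathcal E$ contains one matrix for each of the at most $2^{k+1}$ bases of the displayed system. Let $\cH$ consist of the kernels of the nonzero rows of the matrices $E-E'$ with $E,E'\in\mathcal E$. On a chamber, two distinct linear forms $E_{j\bullet}$ and $E'_{j\bullet}$ never agree. By connectedness, the $j$th coordinate of $z^B$ equals a single such form there. So $z^B$ is linear on chambers, and Lipschitz with $\ell=n\max|E_{ij}|$.

If $b\in K_2$, then $t=0$ and $z^B(b)\in\cP_D(b)$. A vertex of $\cP_D(b)$ at which the rows $B$ are active equals $z^B(b)$. This proves (\ref{eq:select}). The bounds for integer data follow from Cramer's rule. \epf

From now on $\cH$, $\ell$ and $z^B$ are those of Lemma~\ref{lm:select}. A {\sl kink majorant} is a nonnegative, positively homogeneous function $U$ on $\R^k$ such that $U-Z_{\cH}$ is convex. Until Section~\ref{sec:poly} the reader may take $U=Z_{\cH}$.

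\begin{lemma}\label{lm:pieces}\rm
The following statements hold.
\begin{description}
\item[\rm(a)] There is $R>0$ such that for every $x\in\dom$ the QP has an optimal solution of norm at most $R\|x\|$, and such that $2R+\|Q\|R^2$ is a curvature bound. For integer data one may take $R=n\Gamma$.
\item[\rm(b)] Let $Q$ be positive semidefinite and let $\kappa$ be any curvature bound. Then $\dom=K_1\times K_2$, and $\varphi$ is continuous, concave in $q$ and convex in $b$. The domain is a finite union of polyhedra, on each of which $\varphi(x)=\thalf x^TAx$ for some symmetric $A$ with $\|A\|\le\kappa$.
\end{description}
\end{lemma}

\pf (a) A quadratic function that is bounded below on a nonempty polyhedron attains its infimum \cite{FW}. An optimal solution and its multipliers satisfy, for some index set $\mathcal I$,
\begin{equation}\label{eq:kkt}
q+Qz=(D_{\mathcal I\bullet})^T\eta,\qquad\eta\ge0,\qquad
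D_{\mathcal I\bullet}z=b_{\mathcal I},\qquad D_{i\bullet}z\ge b_i\quad(i\notin\mathcal I).
\end{equation}
Any two solutions of this system satisfy $\Psi(q,z')-\Psi(q,z)=\thalf(\eta+\eta')^TD_{\mathcal I\bullet}(z'-z)=0$, so all of them are optimal. One of them is basic: it is obtained by inverting a square submatrix of the system and setting the other variables to zero. Hence some $z=Ex$ is optimal, with $E$ in a finite family of matrices. For integer data their entries are at most $\Gamma$ in absolute value. Any positive $R\ge\max\|E\|$ has the required properties.

(b) A feasible convex QP is bounded below if and only if $q^Tv\ge0$ for all $v\in D_\infty\cap\ker Q$ \cite{Eaves}. By Farkas' lemma this means $q\in K_1$. Concavity in $q$ and convexity in $b$ are immediate. Since (\ref{eq:kkt}) is now sufficient for optimality, the points $x$ at which a given basic solution satisfies (\ref{eq:kkt}) form a polyhedron in the domain on which $\varphi$ is quadratic. These closed sets cover the domain, so $\varphi$ is continuous. A polyhedron cannot be covered by finitely many proper algebraic subsets of its affine hull. Therefore on each of them $\varphi$ is one of the forms in the definition of $\kappa$. \epf

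\section{Difference-Convexity of General Quadratic Programs}\label{sec:dc}

We write $\varphi$ as a minimum over the feasible selections supplied by (\ref{eq:select}), and control all the selections by one convex function, in the manner of \cite{VZ}. Copositivity need not be assumed, since without it the domain is empty.

\begin{theorem}\label{th:dc}\rm
Let $(Q,D)$ be arbitrary, let $U$ be a kink majorant, and let $c\ge(1+\|Q\|)(1+R+2\ell)^2$. The function
\[
g(x)\triangleq c\left[\,(\|x\|+U(b))^2+\|x\|^2\,\right]
\]
is convex, and there is a convex $h:\R^n\to\R$, positively homogeneous of degree two, with $\varphi=g-h$ on $\dom$.
\end{theorem}

\pf The function $W(x)\triangleq\|x\|+U(b)$ is nonnegative and convex, so $g$ is convex. Let $\Theta$ be the compact set of pairs $\theta=(\lambda,d)$ with $\lambda$ in the unit simplex, $d\in D_\infty$ and $\|d\|\le R+\ell$. Define
\[
y_\theta(x)\triangleq\Big(\,q,\ \sum_B\lambda_Bz^B(b)+\|x\|\,d\,\Big),\qquad x\in\R^n .
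\]
For $x\in\dom$ the second component is feasible by (\ref{eq:select}). For some $\theta$ it is the optimal solution of Lemma~\ref{lm:pieces}(a), because $\|z^B(b)\|\le\ell\|x\|$. Hence $\varphi=\min_\theta\Psi\circ y_\theta$ on $\dom$.

Put $C\triangleq1+R+2\ell$. The map $y_\theta$ is $C$-Lipschitz and positively homogeneous. Lemma~\ref{lm:kink}, applied to $a^Tz^B$ for all unit vectors $a$, gives $\|\Delta_wz^B\|\le\ell\Delta_wZ_{\cH}\le\ell\Delta_wU$. Thus $\|\Delta_vy_\theta\|\le C\Delta_vW$. Since $\Psi$ is a quadratic form whose Hessian has norm at most $1+\|Q\|$,
\begin{align*}
\Delta_v(\Psi\circ y_\theta)(x)
&=\nabla\Psi(y_\theta(x))^T\Delta_vy_\theta(x)+\sum_\pm\Psi\big(y_\theta(x\pm v)-y_\theta(x)\big)\\
&\le c\left[\,\|x\|\,\Delta_vW(x)+\|v\|^2\,\right]\ \le\ \Delta_vg(x).
\end{align*}
The last step uses $\Delta_v(W^2)\ge2W\Delta_vW$. So every $g-\Psi\circ y_\theta$ is convex on $\R^n$, and $h\triangleq\max_\theta\,(g-\Psi\circ y_\theta)$ has the required properties. \epf

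The function $Z_{\cH}$ may have exponentially many terms. The next result shows that the resulting growth cannot be avoided in general. It also shows that, to avoid it for convex programs, the kinks of $g$ must depend on $q$.

\begin{proposition}\label{pr:lower}\rm
For each $p\ge1$ there is a totally unimodular $D$, with $m=p+2$ and $k=2p+4$, that has the following properties. Suppose $\varphi=g-h$ on $\{x\in\dom\mid\|x\|\le1\}$, where $g$ and $h$ are convex and $g$ is $L$-Lipschitz.
\begin{description}
\item[\rm(a)] If $Q=\mathrm{diag}(-1,\dots,-1,0,0)$, then $Q$ is copositive on $D_\infty$, the domain is convex, $m^2+m$ is a curvature bound, and $L\ge2^p/(12p)$.
\item[\rm(b)] If $Q=0$ and $g$ is a function of $b$ plus a differentiable function, then $L\ge2^p/(12p)$.
\end{description}
\end{proposition}

\pf Let $D$ be the matrix, and $b(s)$ the right-hand side, of the following system in $(z,t_+,t_-)\in\R^{p+2}$:
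\[
-a\le z\le a,\qquad t_\pm\ge0,\qquad\mathbf 1^Tz-t_++t_-=s,\qquad\mbox{where }a_i\triangleq1+2^{-i}.
\]
The equation counts as two inequalities. Up to sign, $D$ has only one row that is not a unit vector, and that row has entries $\pm1$. So $D$ is totally unimodular. For both choices of $Q$, the quadratic form vanishes on $D_\infty$, and the domain is the product of the half-space $q_{p+1}+q_{p+2}\ge0$ with $K_2$. The objective is concave, so a finite minimum is attained at a vertex. Basis inverses have norm at most $m$, which gives the curvature bound.

By homogeneity we may rescale the decomposition to the ball of radius $4p$, on which $g$ becomes $4pL$-Lipschitz. For $|s|\le2p$, all the points used below lie in that ball.

(a) Take $q^0\triangleq(0,\thalf,\thalf)$. Eliminating $t_\pm$ leaves the objective $\thalf|\mathbf 1^Tz-s|-\thalf\|z\|^2$. Moving $z_i$ to the nearer of $\pm a_i$ lowers the second term by at least $\thalf(a_i-|z_i|)$ and raises the first by at most that amount. Hence
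\[
\varphi(q^0,b(s))=-\thalf\|a\|^2+\thalf\min_{e\in\{\pm1\}^p}|s-e^Ta| .
\]
The $2^p$ numbers $e^Ta$ are distinct and lie in $(-2p,2p)$. At each of them the slope of the convex function $s\mapsto g(q^0,b(s))$ jumps by at least $1$, since $g=\varphi+h$. This function is $4\sqrt2\,pL$-Lipschitz, so $8\sqrt2\,pL\ge2^p$.

(b) For $q=(-e,\thalf,\thalf)$ we have $\varphi(q,b(s))=-\mathbf 1^Ta+\thalf|s-e^Ta|$. So the slope of $g(q,b(s))$ jumps by at least $1$ at $s=e^Ta$. By hypothesis this jump does not depend on $q$. All $2^p$ jumps are therefore present at $q^0$, and we conclude as in (a). \epf

\section{A Study of the Positive Semidefinite Case}\label{sec:convex}

In this section $Q$ is positive semidefinite and $\kappa$ is a curvature bound. We say that a function $f(q,b)$ has {\sl mixed constant} $\mu$ if
\[
|f(q,b)-f(q',b)-f(q,b')+f(q',b')|\le\mu\,\|q-q'\|\,\|b-b'\|
\]
for all arguments. Two applications of this inequality give
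\begin{equation}\label{eq:split}
\big|\,\Delta_{(v,w)}f-\Delta_{(v,0)}f-\Delta_{(0,w)}f\,\big|\le2\mu\|v\|\|w\|\le\mu\|(v,w)\|^2 .
\end{equation}

\begin{lemma}\label{lm:mixed}\rm
The following statements hold on $K_1\times K_2$.
\begin{description}
\item[\rm(a)] $\varphi$ has size at most $\kappa$.
\item[\rm(b)] $\varphi$ has mixed constant $\kappa$.
\item[\rm(c)] For $q\in K_1$ and every chamber $\cC$, the function $\frac\kappa2\|\bullet\|^2-\varphi(q,\bullet)$ is convex on $K_2\cap\cC$.
\end{description}
\end{lemma}

\pf (a) Integrate the derivative along a segment, using Lemma~\ref{lm:pieces}(b).

(b) Put $v=q'-q$, $w=b'-b$ and $f(s,t)\triangleq\varphi(q+sv,b+tw)$. Finitely many lines cut the unit square into polygons, on each of which $f$ is quadratic with $|\partial_s\partial_tf|\le\kappa\|v\|\|w\|$. Cross one of these lines in the direction of its normal $(\nu_1,\nu_2)$, at an interior point of the square that lies on no other line. As $f$ is continuous, its gradient jumps by $\lambda(\nu_1,\nu_2)$ for some scalar $\lambda$. If $\nu_1\nu_2\ne0$, concavity in $s$ gives $\lambda\le0$ and convexity in $t$ gives $\lambda\ge0$. So $\partial_sf$ can jump only across lines on which $s$ is constant. For all but finitely many $s$, the function $\partial_sf(s,\bullet)$ is therefore $\kappa\|v\|\|w\|$-Lipschitz on $(0,1)$. Integrate in $s$, and pass to $t=0$ and $t=1$ by continuity.

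(c) Given $\bar b\in K_2\cap\cC$, write an optimal solution at $(q,\bar b)$ as $\sum_B\lambda_Bz^B(\bar b)+d$ by (\ref{eq:select}). The function $b\mapsto\Psi(q,\sum_B\lambda_Bz^B(b)+d)$ is quadratic on $\cC$, majorizes $\varphi(q,\bullet)$ on $K_2$, and equals it at $\bar b$. Hence the slope of $\varphi(q,\bullet)$ never jumps upward along a segment in $K_2\cap\cC$. Between breakpoints, its second derivative in a unit direction is at most $\kappa$. \epf

\subsection{Separation of the two variables across scales}

By part (b), changing $q$ by a small amount changes each kink of $\varphi(q,\bullet)$ by a proportionally small amount. We may therefore smooth $\varphi$ in $q$ at a scale $2^{-J}$ and repair the kinks with a tiny multiple of $U$. The smoothed function has curvature of order $2^J$ in $q$. We remove that curvature one dyadic scale at a time, at the same cost for each scale. In this way only the logarithm of the Lipschitz constant of $U$ enters the bound. The telescoping identity (\ref{eq:F}) below is modeled on Bony's paraproduct \cite{Bony}.

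\gap

Let $\alpha_0\ge\sqrt n$ and $\alpha_2\ge\alpha_1\ge1$. An {\sl $(\alpha_0,\alpha_1,\alpha_2)$-smoother} on a Euclidean space is an operator $(Sf)(y)=\int f\,d\mu_y$, where each $\mu_y$ is a probability measure, such that for every bounded $1$-Lipschitz $f$ the function $Sf$ is C$^2$ and
\[
|Sf-f|\le\alpha_0,\qquad\|\nabla Sf\|\le\alpha_1,\qquad\|\nabla^2Sf\|\le\alpha_2 .
\]
Its version at scale $2^{-j}$ maps $f$ to $y\mapsto(S[f(2^{-j}\bullet)])(2^jy)$. It obeys the same three bounds with the constants $2^{-j}\alpha_0$, $\alpha_1$ and $2^j\alpha_2$.

We also fix a nonincreasing C$^2$ piecewise polynomial $\vartheta$, with rational coefficients and breakpoints, that equals $1$ on $(-\infty,\frac14]$ and $0$ on $[\frac12,\infty)$.

\begin{proposition}\label{pr:scales}\rm
Suppose that $(\alpha_0,\alpha_1,\alpha_2)$-smoothers are given on $\R^m$ and $\R^k$. Let $U$ be a kink majorant and let $J\ge1$ be an integer with $2^J\ge\alpha_0\,\mathrm{Lip}(U)$. Then $\varphi=g-h$ on $\dom$, where $g$ and $h$ are convex, vanish at the origin, and have size $O(\Lambda)$ with
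\[
\Lambda\triangleq3J(\alpha_0\alpha_2+\alpha_1^2)\,\kappa .
\]
\end{proposition}

\pf {\sl Step 1: the telescoping sum.} Let $\Pi_1$ and $\Pi_2$ be the Euclidean projections onto $K_1\cap[-1,1]^m$ and $K_2\cap[-1,1]^k$, and put $\bar\varphi(q,b)\triangleq\varphi(\Pi_1q,\Pi_2b)$. By Lemma~\ref{lm:mixed}, $\bar\varphi$ is bounded, is $\sqrt n\,\kappa$-Lipschitz, and has mixed constant $\kappa$ on all of $\R^n$. It equals $\varphi$ on $X\triangleq X_1\times X_2$, where $X_i$ is the intersection of $K_i$ with the unit ball.

For $1\le j\le J$, let $S_j$ and $T_j$ be the smoothers at scale $2^{-j}$ acting on $q$ and on $b$, respectively. Let $(S_0f)(q,b)\triangleq f(0,b)$, and let $T_{J+1}$ be the identity $I$. Every $S_i$ commutes with every $T_j$ by Fubini's theorem. Summation by parts gives two expressions for one function:
\begin{equation}\label{eq:F}
F\ \triangleq\ S_J\bar\varphi-\sum_{j=1}^J(S_j-S_{j-1})T_j\bar\varphi
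\ =\ S_0T_1\bar\varphi+\sum_{j=1}^JS_j(T_{j+1}-T_j)\bar\varphi .
\end{equation}
We use the first to study $F$ in $b$, and the second to study it in $q$.

\gap

{\sl Step 2: estimates on $X$.} For any $b$ and $b'$, the function $\bar\varphi(\bullet,b)-\bar\varphi(\bullet,b')$ is $\kappa\|b-b'\|$-Lipschitz. Applying $S_j-I$ to it shows that, for $\|q\|\le1$ and $0\le j\le J$,
\begin{equation}\label{eq:small}
(S_j-I)\bar\varphi(q,\bullet)\ \mbox{ is $2^{-j}\alpha_0\kappa$-Lipschitz on $\R^k$.}
\end{equation}
(For $j=0$ use $\|q\|\le1\le\alpha_0$.) So $(S_j-S_{j-1})\bar\varphi(q,\bullet)$ is $3\cdot2^{-j}\alpha_0\kappa$-Lipschitz. After $T_j$ is applied, its gradient in $b$ has norm at most $3\cdot2^{-j}\alpha_0\alpha_1\kappa$, and its Hessian in $b$ has norm at most $3\alpha_0\alpha_2\kappa$.

Exchanging the variables gives the same bounds for the gradient and the Hessian in $q$ of $S_j(T_{j+1}-T_j)\bar\varphi$. The term $S_0T_1\bar\varphi$ does not depend on $q$. Finally, each $S_j$ or $T_j$ multiplies a mixed constant by at most $\alpha_1$, so $F$ has mixed constant $3J\alpha_1^2\kappa$.

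It follows that $F$ is $O(\Lambda)$-Lipschitz on $X$. Moreover, whenever $x\pm(v,w)\in X$, inequality (\ref{eq:split}) and the concavity of $\varphi$ in $q$ give
\begin{equation}\label{eq:two}
\begin{aligned}
\Delta_{(v,w)}F(x)&\ \ge\ \Delta_{(0,w)}S_J\bar\varphi(x)-\Lambda\|(v,w)\|^2,\\
\Delta_{(v,w)}\varphi(x)&\ \le\ \Delta_{(0,w)}\varphi(x)+\kappa\|(v,w)\|^2 .
\end{aligned}
\end{equation}

\gap

{\sl Step 3: a decomposition on $X$.} Fix $q\in X_1$ and put $\eta\triangleq2^{-J}\alpha_0\kappa$. The function $S_J\bar\varphi(q,\bullet)$ is convex on $X_2$, being an average of convex functions. By (\ref{eq:small}) and Lemma~\ref{lm:mixed}(c), Lemma~\ref{lm:kink} applies on $X_2$ to $S_J\bar\varphi(q,\bullet)-\varphi(q,\bullet)$, with Lipschitz constant $\eta$ and with $\mu=\kappa$. (The set $X_2$ has interior points because $-\R^k_+\subseteq K_2$.) Hence
\begin{equation}\label{eq:repair}
\Delta_{(0,w)}S_J\bar\varphi\ge0,\qquad
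\Delta_{(0,w)}(S_J\bar\varphi-\varphi)\ge-\kappa\|w\|^2-\eta\,\Delta_wU .
\end{equation}
Define on $X$
\[
g_0(x)\triangleq F(x)-F(0)+\eta\,U(b)+\Lambda\|x\|^2,\qquad h_0\triangleq g_0-\varphi .
\]
By (\ref{eq:two}) and (\ref{eq:repair}), $\Delta_{(v,w)}g_0\ge0$ and $\Delta_{(v,w)}h_0\ge(\Lambda-2\kappa)\|(v,w)\|^2\ge0$. So $g_0$ and $h_0$ are convex. They vanish at $0$. They are $O(\Lambda)$-Lipschitz, because the choice of $J$ makes $\eta U$ a $\kappa$-Lipschitz function.

\gap

{\sl Step 4: extension to the whole domain.} For $l\in\Z$ put
\[
\omega_l(x)\triangleq\vartheta(4^{-l}\|x\|^2)-\vartheta(4^{1-l}\|x\|^2).
\]
These functions are nonnegative and sum to $1$ for $x\ne0$. The support of $\omega_l$ lies in $\{\frac1{16}\le4^{-l}\|x\|^2\le\frac12\}$, so each point is in at most two supports. Also $\|\nabla\omega_l\|=O(2^{-l})$ and $\|\nabla^2\omega_l\|=O(4^{-l})$.

For $f\in\{g_0,h_0\}$ put $f_l(x)\triangleq4^lf(2^{-l}x)$ and $\widehat f\triangleq\sum_l\omega_lf_l$, with $\widehat f(0)=0$. On the part of the domain where $\|x\|\le2^l$, the function $f_l$ is convex, $O(2^l\Lambda)$-Lipschitz, and bounded by $O(4^l\Lambda)$. Thus $|\widehat f(x)|=O(\Lambda\|x\|^2)$ and $\widehat f$ has size $O(\Lambda)$. The identity
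\[
\Delta_v(\omega_lf_l)=\omega_l\Delta_vf_l+f_l\Delta_v\omega_l
+\sum_\pm[\omega_l(x\pm v)-\omega_l(x)]\,[f_l(x\pm v)-f_l(x)]
\]
gives $\Delta_v\widehat f(x)\ge-c_0\Lambda\|v\|^2$ for $x\neq0$ and all small $v$ with $x\pm v$ in the domain, where $c_0$ is an absolute integer constant. At $x=0$ the same follows from the bound on $|\widehat f|$. Hence $g\triangleq\widehat g_0+c_0\Lambda\|\bullet\|^2$ and $h\triangleq\widehat h_0+c_0\Lambda\|\bullet\|^2$ are convex. By homogeneity, $g-h=\sum_l\omega_l\varphi=\varphi$. \epf

The main result of the paper now follows from a choice of smoother.

\begin{theorem}\label{th:main}\rm
Let $Q$ be positive semidefinite, let $D$ be arbitrary, and let $\kappa$ be a curvature bound. Then $\varphi=g-h$ on $\dom$, where $g$ and $h$ are convex and have size
\[
O\big(\sqrt n\,(k+\log n)\,\kappa\big)\ =\ O(n^{3/2}\kappa).
\]
\end{theorem}

\pf In dimension at most $n$, let $Sf(y)\triangleq\mathbb E f(y+\xi)$ with $\xi$ standard Gaussian. This is a $(\sqrt n,1,1)$-smoother, because $\mathbb E\|\xi\|\le\sqrt n$ and $\partial_v^2Sf(y)=\mathbb E[(v^T\xi)\,\partial_vf(y+\xi)]$. Take $U=Z_{\cH}$, whose Lipschitz constant is at most $m4^{k+1}$. Then Proposition~\ref{pr:scales} applies with $J=O(k+\log n)$. \epf

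\section{Evaluation in Polynomial Time}\label{sec:poly}

Two ingredients of Theorem~\ref{th:main} are expensive to evaluate: the Gaussian integral and the sum $Z_{\cH}$. We replace them in turn.

\subsection{A smoother with few nodes}

We use diagonally shifted grids, a familiar device in computational geometry \cite{Chan}.

\begin{lemma}\label{lm:grid}\rm
In each dimension $n'\le n$ there is an $(O(n^{1/2}),O(n),O(n^{5/2}))$-smoother such that, for rational $y$, the measure $\mu_y$ has at most $2n$ atoms. The atoms and their weights are rational and computable in time polynomial in $n$ and the binary length of $y$.
\end{lemma}

\pf The function $\omega(t)\triangleq\vartheta(\frac12-n(\frac12-|t|))$ is C$^2$, equals $1$ for $|t|\le\frac12-\frac1{4n}$, and vanishes for $|t|\ge\frac12$. It satisfies $|\omega'|=O(n)$ and $|\omega''|=O(n^2)$. For $p$ in one of the grids $\Z^{n'}+\frac s{2n}\mathbf 1$, $s=0,\dots,2n-1$, put
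\[
\psi_p(y)\triangleq\prod_i\omega(y_i-p_i),\qquad
\Sigma\triangleq\sum_p\psi_p,\qquad\chi_p\triangleq\psi_p/\Sigma,\qquad
Sf\triangleq\sum_pf(p)\chi_p .
\]
Fix $y$. In each grid at most one $p$ has $\|y-p\|_\infty<\frac12$. For every other $p$, the function $\psi_p$ and its first two derivatives vanish at $y$.

Call a coordinate $i$ {\sl bad} for $s$ if $y_i$ is at distance less than $\frac1{4n}$ from $\Z+\frac12+\frac s{2n}$. Each coordinate is bad for at most one $s$. So at least $n$ grids have no bad coordinate, and $\Sigma(y)\ge n$.

Let $v$ be a unit vector, and let $V_s$ be the sum of $|v_i|$ over the coordinates that are bad for $s$. Then $\sum_sV_s\le\sqrt n$. For $p$ in grid $s$ we have $|\partial_v\psi_p|=O(nV_s)$ and $|\partial_v^2\psi_p|=O(n^2V_s^2)$. The quotient rule gives
\[
\sum_p|\partial_v\chi_p|=O(\sqrt n),\qquad\sum_p|\partial_v^2\chi_p|=O(n^2).
\]
Since $\sum_p\chi_p\equiv1$, we may subtract the constant $f(y)$ from $f$. For $1$-Lipschitz $f$, every contributing $p$ has $|f(p)-f(y)|\le\sqrt n$. The three bounds follow. \epf

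\subsection{A computable kink majorant}

We need two algorithmic facts. First, a basis of the lattice of integer solutions of a homogeneous rational linear system can be found in polynomial time \cite[Corollary~5.3c]{Schrijver}. Second, given a basis of a rational lattice of rank $r$, the LLL algorithm finds in polynomial time a basis $\gamma_1,\dots,\gamma_r$ with the following property \cite[(1.12) and (1.26)]{LLL}: if the lattice contains $t$ independent vectors of norm at most $\lambda$, then $\|\gamma_j\|\le2^{(r-1)/2}\lambda$ for all $j\le t$. The use of basis reduction to handle all short integer vectors nearly orthogonal to a given point goes back to \cite{FT,HJLS}.

\begin{proposition}\label{pr:U}\rm
For integers $k,N\ge1$ there is a nonnegative, positively homogeneous function $U$ on $\R^k$ with the following properties.
\begin{description}
\item[\rm(a)] $U-Z_{\cH'}$ is convex for every set $\cH'$ of hyperplanes through the origin that have integer normals of norm at most $N$.
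\item[\rm(b)] $\mathrm{Lip}(U)\le M^k$, where $M\triangleq136\cdot2^{k^3}N^k$.
\item[\rm(c)] For rational $b$ and $\delta>0$, the value $U(b)$ can be computed to within $\delta$ in time polynomial in the binary length of $(N,b,\delta)$.
\end{description}
\end{proposition}

\pf For $k=1$ take $U(b)=|b|$. Let $k\ge2$.

\gap

{\sl Step 1: subspaces of small height.} For a nonzero rational subspace $L$, let $P_L$ be the orthogonal projector onto it. Let $\lambda(L)$ be the least number such that $L$ is spanned by integer vectors of at most that norm. Starting from the matrix $P_L$, compute a basis of $L\cap\Z^k$ and reduce it, using fixed deterministic versions of the two algorithms above. Let $\mathrm{ht}(L)$ be the largest norm in the resulting basis. It depends only on $L$, its square is computable in polynomial time from any rational basis of $L$, and
\[
\lambda(L)\le\mathrm{ht}(L)\le2^{k/2}\lambda(L).
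\]
For $1\le r\le k$ define
\[
N_r\triangleq2^{kr}N,\qquad\cL_r\triangleq\{L\mid\dim L=r,\ \mathrm{ht}(L)\le N_r\},\qquad
d_r(b)\triangleq\min_{L\in\cL_r}\|P_Lb\| .
\]
Each $\cL_r$ is finite and contains the coordinate subspaces of dimension $r$. The family $\cL_1$ contains the normal lines of $\cH'$. Put $\varepsilon\triangleq1/(4N_k^k)$, so that $M=34/\varepsilon$. We claim the following.

\gap

$(*)$ {\sl Let $r<k$, $L\in\cL_r$, $0<\tau\le\varepsilon d_{r+1}(b)$ and $\|P_Lb\|\le\tau$. Then $L$ contains every $\gamma\in\Z^k$ with $\|\gamma\|\le2^{k/2}N_r$ and $|\gamma^Tb|\le2^{k/2}N_r\tau$.}

\gap

Suppose $\gamma\notin L$. Then $L+\R\gamma\in\cL_{r+1}$. The vector $\gamma'\triangleq\gamma-P_L\gamma$ has norm at least $N_r^{-r}$, because independent integer vectors have Gram determinant at least $1$ and $L$ has an integer basis of norms at most $N_r$. Also $|(\gamma')^Tb|\le|\gamma^Tb|+\|\gamma\|\tau\le2N_k\tau$. So
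\[
d_{r+1}(b)\le\|P_Lb\|+|(\gamma')^Tb|/\|\gamma'\|\le3N_k^k\tau\le\tfrac34d_{r+1}(b),
\]
which is a contradiction.

\gap

{\sl Step 2: the function.} For $a,c\ge0$ define a smoothed minimum by
\[
\sigma(a,c)\triangleq\begin{cases}
a&\mbox{if }a\le c/2,\\
2a-a^2/c-c/4&\mbox{if }c/2<a<c,\\
3c/4&\mbox{if }a\ge c.
\end{cases}
\]
It is positively homogeneous and lies between $\frac34\min(a,c)$ and $\min(a,c)$. For $c>0$ its gradient is locally Lipschitz, and its partial derivatives $\sigma_a,\sigma_c$ are nonnegative with sum at most $1$. Put
\[
u_k\triangleq\|\bullet\|,\qquad c_r\triangleq\varepsilon u_{r+1},\qquad
u_r\triangleq\sigma(d_r,c_r)\quad(r<k),\qquad U\triangleq\sum_{r=1}^kM^{r-1}u_r .
\]
Each $u_r$ is positively homogeneous and $1$-Lipschitz, which proves (b). Moreover $0\le u_r\le d_r$ and $c_1\le\dots\le c_{k-1}$.

\gap

{\sl Step 3: convexity.} Let $Z(b)\triangleq\sum_{L\in\cL_1}\|P_Lb\|$. Since $Z-Z_{\cH'}$ is convex, it suffices to show that $U-Z$ is convex. Let $\mathcal O$ be the open set on which $d_2,\dots,d_k$ are positive. Its complement is a finite union of subspaces of codimension at least two, and generic segments avoid it. So it suffices to prove local convexity on $\mathcal O$.

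On $\mathcal O$ every $c_r$ is positive. For $r<k$, call $L\in\cL_r$ {\sl active} at $b$ if $\|P_Lb\|\le c_r(b)$. Regard $\R^k$ as always active. Let $L\in\cL_r$ and $L'\in\cL_j$ be active, with $j\le r<k$. Apply $(*)$ with $\tau=c_r(b)$ to an integer basis of $L'$ of norms at most $N_j$. This gives $L'\subseteq L$. So each level $r$ has at most one active subspace $L_r$, and the active subspaces form a chain.

Write $\rho_r\triangleq\|P_{L_r}\bullet\|$. Inactivity is an open condition. Hence for $r<k$, near $b$, we have $u_r=\sigma(\rho_r,c_r)$ if $L_r$ exists and $u_r=\frac34c_r$ if it does not. Thus $u_2,\dots,u_k$ have Lipschitz gradients near $b$. The same holds for $u_1-Z$: if $\rho_1(b)=0$, then $u_1=\rho_1$ near $b$, and this cancels the only nonsmooth term of $Z$. As $Z$ is piecewise linear, it remains to prove that $\nabla^2U\succeq0$ almost everywhere.

Call a level $r<k$ {\sl near}, {\sl middle} or {\sl far} according to which of the three cases of $\sigma$ applies to $(d_r,c_r)$. Level $k$ is near. All the functions involved are semialgebraic. So at almost every $b$ all $d_r$ are positive and the type of each level is locally constant. Fix such a point.

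Put $G_r\triangleq\nabla^2\rho_r$ at near and middle levels, and $G_r\triangleq0$ at far levels. In the first case $\rho_rG_r$ is the projector onto $L_r\cap b^\perp$. At middle levels put
\[
v_r\triangleq\nabla\rho_r-(\rho_r/c_r)\nabla c_r,\qquad B_r\triangleq2v_rv_r^T/c_r,
\]
and put $B_r\triangleq0$ at the other levels. For $r<k$ the chain rule gives
\[
\nabla^2u_r=\sigma_aG_r-B_r+\varepsilon\sigma_c\nabla^2u_{r+1},
\]
with $\sigma_a=1$ at near levels. Substituting repeatedly, we obtain weights $w_r\in[M^{r-1},2M^{r-1}]$ such that
\begin{equation}\label{eq:hess}
\nabla^2U\ \succeq\sum_{s\ \rm near}w_sG_s-\sum_{r\ \rm middle}w_rB_r .
\end{equation}

Let $r$ be a middle level and let $s$ be the first near level above it. Then $u_s=\rho_s$ locally, and $u_j\ge\varepsilon u_{j+1}/2$ for $r<j<s$. Hence $c_r\ge(\varepsilon/2)^{s-r}\rho_s$. By the chain property, the gradients of $u_s,\dots,u_{r+1}$ and $\rho_r$ all lie in $L_s$, so $v_r\in L_s$. Euler's identity gives $v_r^Tb=0$, and clearly $\|v_r\|\le2$. Therefore
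\[
B_r\preceq8(\rho_s/c_r)\,G_s\preceq8(2/\varepsilon)^{s-r}G_s .
\]
The terms $w_rB_r$ assigned in this way to one level $s$ add up to at most
\[
16M^{s-1}\sum_{i\ge1}\Big(\frac2{\varepsilon M}\Big)^iG_s
=16M^{s-1}\sum_{i\ge1}17^{-i}\,G_s=M^{s-1}G_s .
\]
So the right-hand side of (\ref{eq:hess}) is positive semidefinite. This proves (a).

\gap

{\sl Step 4: evaluation.} Let $r<k$ and let $\tau$ be rational with $0<\tau\le\varepsilon d_{r+1}(b)$. Run the LLL algorithm on the rank $k$ lattice $\{(\gamma,\gamma^Tb/\tau)\mid\gamma\in\Z^k\}$. Let $L^*$ be spanned by the $\gamma$-parts of the first $r$ output vectors.

Suppose that $d_r(b)\le\tau$, with the minimum attained at $L$. A short integer basis of $L$ gives $r$ independent lattice vectors of norm at most $\sqrt2N_r$. So the first $r$ output vectors have norm at most $2^{k/2}N_r$, and $(*)$ yields $L^*=L$. In all cases, therefore,
\[
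\min(d_r(b),\tau)=\begin{cases}\min(\|P_{L^*}b\|,\tau)&\mbox{if }\mathrm{ht}(L^*)\le N_r,\\ \tau&\mbox{otherwise.}\end{cases}
\]
This determines $\sigma(d_r(b),\tau)$ in polynomial time, as an expression with one square root.

Put $\delta'\triangleq\delta/(2M^k)$. Let $\widehat u_k$ be $\|b\|$ rounded down to a multiple of $\delta'$. For $r=k-1,\dots,1$, let $\widehat u_r$ be $\sigma(d_r(b),\varepsilon\widehat u_{r+1})$ rounded down in the same way. By induction, $0\le u_r(b)-\widehat u_r\le2\delta'$. In particular $\tau=\varepsilon\widehat u_{r+1}$ is either zero, in which case $\widehat u_r=0$, or admissible above. All numbers have polynomial length, and $\sum_rM^{r-1}\widehat u_r$ is within $\delta$ of $U(b)$. This proves (c). \epf

\begin{theorem}\label{th:poly}\rm
Let $(Q,D)$ be integer data with $Q$ positive semidefinite, and let $\kappa$ be a rational curvature bound. There are convex functions $g$ and $h$ on $\dom$, of size $O(n^6(n+\log\beta)\kappa)$, such that $\varphi=g-h$. Given rational $x\in\dom$ and $\delta>0$, a deterministic algorithm computes $g(x)$ and $h(x)$ to within $\delta$ in time polynomial in the binary length of $(Q,D,\kappa,x,\delta)$. The functions $g$ and $h$ do not depend on $\delta$.
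\end{theorem}

\pf We may take $\beta$ to be the least admissible integer. By Lemma~\ref{lm:select}, the function $U$ of Proposition~\ref{pr:U} with $N=2n\Gamma^2$ is a kink majorant. Apply Proposition~\ref{pr:scales} with this $U$ and the smoothers of Lemma~\ref{lm:grid}, taking the $\alpha_i$ to be integers. Then
\[
\alpha_0\alpha_2+\alpha_1^2=O(n^3),\qquad J=\lceil\log_2(\alpha_0M^k)\rceil=O(n^3(n+\log\beta)),
\]
which gives the size.

To evaluate $g(x)$ we need $F(0)$, and the values of $F$ and $U$ at no more than two points $2^{-l}x$. By (\ref{eq:F}), a value of $F$ is a rational combination of $O(Jn^2)$ values of $\bar\varphi$, with coefficients and arguments of polynomial length. Each value of $\bar\varphi$ requires two projections and one value of $\varphi$. These are rational convex QPs, and such programs can be solved exactly in polynomial time \cite{KTK}. Only $U$ is approximated, and its coefficients have polynomial length. Finally, $h(x)=g(x)-\varphi(x)$. \epf

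We close with four comments. First, the components in Theorems~\ref{th:dc}, \ref{th:main} and~\ref{th:poly} are continuous and grow at most quadratically. Suppose that $(q,b)$ is an affine function of a first-stage decision, with square-integrable random coefficients. Taking expectations then gives a dc decomposition of the expected recourse function on any convex set of decisions for which the recourse is almost surely finite. The distribution need not be discrete.

Second, for a linear program with a totally unimodular matrix, the sizes in Theorems~\ref{th:main} and~\ref{th:poly} are $O(n^{5/2})$ and $O(n^8)$. For general integer data, Lemma~\ref{lm:pieces}(a) supplies a curvature bound of polynomial binary length, so the running time is polynomial without prior knowledge of $\kappa$. The number $\kappa$ itself may be large.

Third, with the function $U$ of Proposition~\ref{pr:U}, the component $g$ of Theorem~\ref{th:dc} can be evaluated in polynomial time for all integer data, convex or not. On the domain, $h$ then costs one further evaluation of $\varphi$.

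Fourth, we do not know the best power of $n$ in Theorem~\ref{th:main}. Theorem~\ref{th:poly} answers the second question of \cite{NPR} in the sense of computational complexity, and we do not claim that its algorithm is practical as it stands.

\begin{thebibliography}{99}
\small
\bibitem{Bony} J.-M. Bony. Calcul symbolique et propagation des singularit\'es pour les \'equations aux d\'eriv\'ees partielles non lin\'eaires. {\sl Ann. Sci. \'Ecole Norm. Sup.} 14 (1981) 209--246.
\bibitem{BGH} M.-C. Brandenburg, M. Grillo and C. Hertrich. Decomposition polyhedra of piecewise linear functions. arXiv:2410.04907.
\bibitem{Chan} T.M. Chan. Approximate nearest neighbor queries revisited. {\sl Discrete Comput. Geom.} 20 (1998) 359--373.
\bibitem{CCHP} Y. Cui, T.-H. Chang, M. Hong and J.-S. Pang. A study of piecewise linear-quadratic programs. arXiv:1709.05758.
\bibitem{Eaves} B.C. Eaves. On quadratic programming. {\sl Management Sci.} 17 (1971) 698--711.
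\bibitem{FT} A. Frank and \'E. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. {\sl Combinatorica} 7 (1987) 49--65.
\bibitem{FW} M. Frank and P. Wolfe. An algorithm for quadratic programming. {\sl Naval Res. Logist. Quart.} 3 (1956) 95--110.
\bibitem{Hartman} P. Hartman. On functions representable as a difference of convex functions. {\sl Pacific J. Math.} 9 (1959) 707--713.
\bibitem{HJLS} J. H{\aa}stad, B. Just, J.C. Lagarias and C.P. Schnorr. Polynomial time algorithms for finding integer relations among real numbers. {\sl SIAM J. Comput.} 18 (1989) 859--881.
\bibitem{KTK} M.K. Kozlov, S.P. Tarasov and L.G. Khachiyan. The polynomial solvability of convex quadratic programming. {\sl USSR Comput. Math. Math. Phys.} 20 (1980) 223--228.
\bibitem{KS} A. Kripfganz and R. Schulze. Piecewise affine functions as a difference of two convex functions. {\sl Optimization} 18 (1987) 23--29.
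\bibitem{LLL} A.K. Lenstra, H.W. Lenstra and L. Lov\'asz. Factoring polynomials with rational coefficients. {\sl Math. Ann.} 261 (1982) 515--534.
\bibitem{LiCui} H. Li and Y. Cui. A decomposition algorithm for two-stage stochastic programs with nonconvex recourse. arXiv:2204.01269.
\bibitem{LCPS} J. Liu, Y. Cui, J.-S. Pang and S. Sen. Two-stage stochastic programming with linearly bi-parameterized quadratic recourse. {\sl SIAM J. Optim.} 30 (2020) 2530--2558.
\bibitem{NPR} M. Nouiehed, J.-S. Pang and M. Razaviyayn. On the pervasiveness of difference-convexity in optimization and statistics. {\sl Math. Program.} 174 (2019) 195--222. Statement numbers refer to arXiv:1704.03535.
\bibitem{PhamLeThi} T. Pham Dinh and H.A. Le Thi. Convex analysis approach to d.c. programming: theory, algorithms and applications. {\sl Acta Math. Vietnam.} 22 (1997) 289--355.
\bibitem{Schrijver} A. Schrijver. {\sl Theory of Linear and Integer Programming}. Wiley (1986).
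\bibitem{VZ} L. Vesel\'y and L. Zaj\'{\i}\v{c}ek. Delta-convex mappings between Banach spaces and applications. {\sl Dissertationes Math.} 289 (1989).
\bibitem{WW} D.W. Walkup and R.J.-B. Wets. Lifting projections of convex polyhedra. {\sl Pacific J. Math.} 28 (1969) 465--475.
\bibitem{Zalgaller} V.A. Zalgaller. Representation of functions of several variables by differences of convex functions. {\sl J. Math. Sci.} 100 (2000) 2209--2227.
\end{thebibliography}

\end{document}
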